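\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Err}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\title{Semi-supervised nonparametric regression with missing covariates:\\ minimax rates for an arbitrary design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Merged datasets often contain few complete cases, many labelled rows that lack whole blocks of covariates, and further rows with no label. For well-conditioned linear models with bounded signal-to-noise ratio, the minimax rate is known to depend only on how often each pair of variables is recorded together. We study nonparametric additive regression from such data, with no assumption on the distribution of the covariates. We determine the minimax prediction risk up to constant factors for every missingness pattern, all sample sizes and all H\"older smoothness levels, except for one critical level at which our bounds differ by logarithmic factors. Pair counts still determine the rate if the pattern is monotonic, or if each component has smoothness below half its dimension. For equally smooth components above this threshold, three new effects appear. Without complete cases the squared error cannot decay faster than the inverse square root of the labelled sample size. Complete and incomplete rows combine multiplicatively, and together can give a polynomially faster rate than either gives alone. Finally, unlabelled data can improve the rate as soon as their number exceeds the square root of the pair counts. The upper bound is attained by a knockout tournament that uses different rows at different resolutions, and it holds for general function classes. We also obtain matching bounds for models with interactions.
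\end{abstract}

\section{Introduction}

\subsection{Motivation}

When several studies are pooled, each typically contributes only some of the available sources of measurement, or \emph{modalities}, and some contribute no response. Risebrow and Berrett (2026) found the minimax rates for linear regression from data of this kind. At a bounded signal-to-noise ratio their rates follow a pairwise principle. What matters is how often each modality is seen with the response, and how often each two modalities are seen with one another. Unlabelled rows help by adding to the second kind of count, and complete cases have no special role.

These results assume a linear regression function and a covariance matrix whose eigenvalues are bounded away from zero. The eigenvalue condition says that no linear summary of one modality can be accurately predicted from the others. This is doubtful for two scans of the same organ, and it excludes the situations in which imputation seems most attractive. Its nonparametric version, the absence of \emph{concurvity} (Buja, Hastie and Tibshirani, 1989), is stronger still. With complete data no such condition is needed for prediction. This raises three questions.
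\begin{itemize}
\item What is the minimax risk, for a given missingness pattern, when the effect of each modality is nonparametric and the design is arbitrary?
\item When does the pairwise principle hold, and what is a complete case worth when it fails?
\item How large must an unlabelled sample be before it improves the rate?
\end{itemize}

\subsection{Formal setting}

Let $X=(X_1,\dots,X_L)$ consist of $L\ge2$ modalities, with $X_g\in[0,1]^{d_g}$. Its distribution $P_X$ is unknown and unrestricted. The response satisfies
\begin{equation}\label{eq:model}
Y=f^*(X)+\epsilon,\qquad f^*(X)=\sum_{g=1}^Lf_g^*(X_g),\qquad \E[\epsilon\mid X]=0,\qquad \E[e^{\epsilon^2/4}\mid X]\le2,
\end{equation}
where $f_g^*$ lies in a known class $\F_g$ of measurable functions bounded by one in absolute value.

Our main example is the \emph{H\"older model}. Here $\F_g$ consists of the functions whose partial derivatives of order at most $\lceil\alpha_g\rceil-1$ are bounded by one, with those of the highest order being H\"older continuous with exponent $\alpha_g-\lceil\alpha_g\rceil+1$ and constant one. We write
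\[
a_g=\alpha_g/d_g .
\]

It is convenient to treat the response as a further variable, so put $X_0=Y$ and $[L]_0=\{0,1,\dots,L\}$. For each pattern $O\subseteq[L]_0$ we observe $n_O\ge0$ copies of $(X_g)_{g\in O}$. The $n_O$ are fixed and all rows are independent, so the data are missing completely at random. A row is labelled if $0\in O$. Unlabelled rows may also have missing covariates. For $B\subseteq[L]_0$, let
\[
n(B)=\sum_{O\supseteq B}n_O
\]
be the number of rows that record all of $B$. We abbreviate $n(\{g,l\})$ to $n(g,l)$ and $n(A\cup\{l\})$ to $n(A,l)$. Four summaries will recur:
\begin{equation}\label{eq:counts}
h=\min_{g\in[L]}n(g,0),\qquad m=\min_{g,l\in[L]}n(g,l),\qquad h_c=n([L]_0),\qquad m_c=n([L]).
\end{equation}
Thus $h_c$ counts complete labelled cases, and $m_c$ counts complete covariate vectors, labelled or not.

For an arbitrary design the components $f_g^*$ need not be identifiable, so we study the prediction risk
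\[
\M=\inf_{\hat f}\sup_P\E\|\hat f-f^*\|_{L^2(P_X)}^2 .
\]
The infimum is over all estimators and the supremum is over all distributions satisfying \eqref{eq:model}.

The following examples are modelled on those of Risebrow and Berrett (2026). In each, the labelled data are accompanied by $N\ge0$ unlabelled rows with every modality recorded.

\begin{example}\label{ex:mono}
In a \textbf{monotonic pattern} the labelled patterns that occur are nested. The simplest case has $L=2$, with $n_1$ complete cases and $n_2$ labelled rows that lack the second modality.
\end{example}

\begin{example}\label{ex:cycle}
In the \textbf{three cycle}, $L=3$ and each pair of modalities is recorded in $n$ labelled rows that lack the third. There are also $h_c\le n$ complete cases.
\end{example}

\begin{example}\label{ex:unstr}
In an \textbf{unstructured pattern} with $n$ labelled rows and observation rate $\rho$, the number of labelled rows that record a set $A\subseteq[L]$ is of order $\rho^{|A|}n$.
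\end{example}

\subsection{Existing work}

The closest work is Risebrow and Berrett (2026), which builds on results for sparse linear regression by Loh and Wainwright (2012), Wang et al.\ (2019) and Yu et al.\ (2020). These papers impose eigenvalue or restricted eigenvalue conditions. We borrow two ideas from this line of work. The first is to estimate each covariance from the rows in which it is visible. The second, used in the lower bounds of Wang et al.\ and of Risebrow and Berrett, is to perturb the design and the regression function together so that the two changes cancel in incomplete rows. Without eigenvalue conditions, bounds of order $n^{-1/2}$ are familiar for linear prediction when the learner chooses a few attributes to observe (Cesa-Bianchi, Shalev-Shwartz and Shamir, 2011; Hazan and Koren, 2012).

Outside the linear model, Ray Choudhury et al.\ (2026) study logistic regression with missing covariates and an unknown design. Kou, Wang and Meka (2026) show that unlabelled data remove an exponential cost in learning large-margin halfspaces from erased features. Sell, Berrett and Cannings (2024) and Ma, Wang and Samworth (2025) give nonparametric minimax theory for classification and for prediction from incomplete covariates, under structural assumptions different from ours. Berrett (2024) treats efficient estimation of mean functionals from incomplete data.

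For complete data, optimal rates in additive and interaction models go back to Stone (1985, 1994). Ferrere, Gamboa and Loubes (2026) give a recent treatment of dependent designs under density bounds. We know of no earlier minimax rates for additive regression under a general missingness pattern.

Our estimator belongs to the tradition of estimation by pairwise tests (Le Cam, 1973; Birg\'e, 1983), and each round uses a min--max rule of the kind in Audibert and Catoni (2011). Running a learning algorithm along a chaining tree is an idea from online learning; see Cesa-Bianchi et al.\ (2017). The new feature is that the rows used to compare two candidates depend on the level of the tree at which they meet.

\subsection{Contributions and outline}

\begin{itemize}
\item We define an explicit function $\Phi$ of the resolution, the counts $n(B)$ and the entropies of the classes. It gives an upper bound (Theorem~\ref{thm:upper}) and a lower bound (Theorem~\ref{thm:lower}) for general classes, with no conditions on the sample sizes.
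\item In the H\"older model these bounds agree up to constants for every pattern, provided no $a_g$ equals $1/2$. This is our main result (Theorem~\ref{thm:main}).
\item The pairwise principle holds if the design is well conditioned, if the pattern is monotonic, or if every $a_g<1/2$. In general it fails by a polynomial factor, as Table~\ref{tab:rates} shows.
\item We obtain the minimax rate for models with interactions of a fixed order (Theorem~\ref{thm:anova}).
\end{itemize}
Section~\ref{sec:add} treats additive models and Section~\ref{sec:int} treats interactions. Their proofs are in Appendices~\ref{app:add} and~\ref{app:int}.

\begin{table}[h]
\centering
\caption{Minimax rates when every $a_g$ equals $a$ and $h,m\ge1$. The rate is the sum of the two entries in a row. The counts are defined in \eqref{eq:counts}.}\label{tab:rates}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}lcc@{}}
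\toprule
Design & Labelled term & Design term\\
\midrule
Well conditioned & $h^{-\frac{2a}{2a+1}}$ & $m^{-\frac{2a}{2a+1}}$\\
Arbitrary, $a<1/2$ & $h^{-\frac{2a}{2a+1}}$ & $m^{-\frac{2a}{2a+1}}$\\
Arbitrary, $a>1/2$ & $\{h\,(h_c\vee\sqrt h)^{2a-1}\}^{-\frac1{2a+1}}$ & $\{m\,(m_c\vee\sqrt m)^{2a-1}\}^{-\frac1{2a+1}}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}

We write $[L]=\{1,\dots,L\}$, use $\vee$ and $\wedge$ for maximum and minimum, and set $x/0=\infty$ for $x>0$. A maximum over the empty set is zero. The positive constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $L$, on the $\alpha_g$ and $d_g$, and on the constants in our assumptions. They never depend on the $n_O$. A tuple $f=(f_1,\dots,f_L)$ also denotes the function $\sum_gf_g(X_g)$, and $f_A=\sum_{g\in A}f_g(X_g)$. We write $\sd$ for standard deviation and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ for squared Hellinger distance. For $n\ge1$ and $0\le\nu\le n$, let
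\[
r_a(n)=n^{-\frac{2a}{2a+1}},\qquad
r_a(n,\nu)=\begin{cases}r_a(n)&\text{if }a\le1/2,\\ \{n\,(\nu\vee\sqrt n)^{2a-1}\}^{-\frac1{2a+1}}&\text{if }a>1/2,\end{cases}
\]
and put $r_a(0)=r_a(0,0)=1$.

\section{Additive models}\label{sec:add}

We begin with a heuristic. Let $X_2$ equal $X_1$ with probability $1-\lambda$, and be an independent copy otherwise. Perturb the regression function by $\delta=u(X_1)-u(X_2)$, with $u$ centred. Then $\E\delta^2=2\lambda\E u^2$, whereas $\E[\delta\mid X_1]=\lambda u(X_1)$ has second moment $\lambda^2\E u^2$. So a row with one modality is worth about $\lambda$ complete cases, while the squared size of the perturbation also shrinks by a factor $\lambda$. This suggests a risk of order
\[
\lambda^{\frac1{2a+1}}(h_c+\lambda h)^{-\frac{2a}{2a+1}} .
\]
If $a<1/2$, independent modalities are the hardest case, up to constants. If $a>1/2$, the hardest case has $\lambda\asymp h_c/h$, and both sample sizes enter the rate.

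Our results use the following conditions. Fix non-increasing functions $t_g:[1,\infty)\to(0,1]$ with $t_g(1)=1$ and $t_g(J)\to0$ as $J\to\infty$. One should think of $t_g(J)$ as the accuracy to which $J$ parameters describe a member of $\F_g$. The first condition is used for upper bounds.

\begin{assumption}\label{as:entropy}
There is $C_0\ge1$ such that, for every $g$ and $J\ge1$, the class $\F_g$ is covered by at most $e^{C_0J}$ sets of uniform diameter at most $2t_g(J)$.
\end{assumption}

The second is used for lower bounds. It asks that each class contain $J$ ramps of height of order $t_g(J)$, whose slopes can be chosen freely.

\begin{assumption}\label{as:ramp}
There is $c_1\in(0,1]$ such that, for every $g$ and $J\ge1$, there are functions $\psi_{g,i}$ and measurable maps $x_{g,i}:[-1,1]\to[0,1]^{d_g}$, for $1\le i\le\lceil J\rceil$, with
\[
\sum_i\theta_i\psi_{g,i}\in\F_g\ \text{ for all }\theta\in[-1,1]^{\lceil J\rceil},\qquad
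\psi_{g,i}(x_{g,i'}(u))=c_1t_g(J)\,u\,\mathbf 1_{\{i=i'\}} .
\]
\end{assumption}

In the H\"older model both conditions hold with $t_g(J)=J^{-a_g}$, by Lemma~\ref{lem:holder}. The third condition is the analogue of an eigenvalue bound. We use it only for comparison, and write $\M_\kappa$ for the minimax risk when it is imposed.

\begin{assumption}\label{as:kappa}
For a given $\kappa\in(0,1/2]$, we have $\Var(\sum_gu_g(X_g))\ge\kappa\sum_g\Var(u_g(X_g))$ for all square-integrable $u_1,\dots,u_L$.
\end{assumption}

\subsection{Upper bound}\label{sec:upper}

Write $\Err(f)=\Var(f(X)-f^*(X))$. For two tuples $f,f'$, put $\delta=f-f'$, $u_0=-2Y$ and $u_l=f_l(X_l)+f_l'(X_l)$. Since $\E[\epsilon\mid X]=0$,
\begin{equation}\label{eq:contrast}
\Err(f)-\Err(f')=\Var(Y-f)-\Var(Y-f')=\sum_{l=0}^L\Cov(\delta,u_l).
\end{equation}
For each $l$ we may choose a set $A\subseteq[L]$ and write
\begin{equation}\label{eq:split}
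\Cov(\delta,u_l)=\Cov(\delta_A,u_l)+\sum_{g\notin A}\Cov(\delta_g,u_l).
\end{equation}
Treating a modality separately makes $n(g,l)$ rows available. Treating the modalities of $A$ together leaves only $n(A,l)$ rows, but it preserves any cancellation between them. The best choice depends on how close the components of $f$ and $f'$ are.

For $J\ge1$, $g\in[L]$, $l\in[L]_0$ and non-empty $A\subseteq[L]$, define the two costs
\[
S_{g,l}(J)=t_g(J)\left\{t_g(J)\wedge\sqrt{\frac J{n(g,l)}}\right\},\qquad
T_{A,l}(J)=\sqrt{\frac J{n(A,l)}}\left\{\sqrt{\frac J{n(A,l)}}\vee\max_{g\in[L]\setminus A}t_g(J)\right\},
\]
and set $T_{\emptyset,l}=0$. The quantities that govern the problem are
\begin{equation}\label{eq:Phi}
\Phi(J)=\max_{l\in[L]_0}\ \min_{A\subseteq[L]}\Big\{T_{A,l}(J)\vee\max_{g\in[L]\setminus A}S_{g,l}(J)\Big\},\qquad
\Psi=\sup_{J\ge1}\Phi(J).
\end{equation}
Taking $A=\emptyset$ shows that $0<\Phi(J)\le\max_gt_g(J)^2$. Put
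\[
\phi_j=\Phi(2^j),\qquad \Lambda=\Big(\sum_{j\ge0}\phi_j^{1/3}\Big)^3 .
\]
If $\Lambda>2^{-L-4}$, our estimator is $\hat f=0$. Otherwise set $w_j=(\phi_j/\Lambda)^{1/3}$, so that $\sum_jw_j=1$, and proceed as follows.

\begin{enumerate}
\item \emph{Build a tree.} Call modality $g$ \emph{active} at level $j$ if $t_g(2^j)^2>\Lambda$, and let $j_g$ be its first inactive level. Start from the trivial partition of $\F_g$ at level $0$. At each level $1\le j\le j_g$, refine the partition using the cover in Assumption~\ref{as:entropy} with $J=2^j$. After level $j_g$, leave it unchanged. Fix a representative of each final cell. A node at level $j$ is a product of one level-$j$ cell from each modality. A leaf is a node at level $D=\max_gj_g$, and its \emph{winner} is its tuple of representatives.

\item \emph{Split the data.} For $0\le j<D$, put $\lfloor w_jn_O/2\rfloor$ rows of each pattern $O$ into fold $j$. Hold back the remaining rows, which are at least half of each pattern.

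\item \emph{Define the matches.} At level $j$ and for each $l$, use in \eqref{eq:split} a set $A$ that attains the minimum in \eqref{eq:Phi} at $J=2^j$. Omit the separate terms of inactive modalities, and omit the first term if $A=\emptyset$. To estimate a remaining term $\Cov(v,u_l)$, arrange the rows of fold $j$ that record the required variables into disjoint pairs. Then average $(v-v')(u_l-u_l')/2$ over the pairs, where a prime denotes evaluation at the second row. Let $\hat\Gamma_j(f,f')$ be the sum of these estimates over all terms and all $l$.

\item \emph{Play the tournament.} For $j=D-1,\dots,0$ and each node at level $j$, let $\mathcal C$ be the set of winners of its children. The winner of the node minimises $\max_{f'\in\mathcal C}\hat\Gamma_j(f,f')$ over $f\in\mathcal C$, with ties broken in a fixed order. Let $\tilde f$ be the winner of the root.

\item \emph{Fit the intercept.} Estimate $\E Y$ and each $\E\tilde f_g(X_g)$ by averaging over the held-back rows that record the relevant variable. Let $\hat c$ be the resulting estimate of $\E[Y-\tilde f(X)]$, and return $\hat f=\tilde f+\hat c$.
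\end{enumerate}

Early rounds involve many candidates whose components are close. Late rounds involve candidates whose components may be far apart, but only a few of them. The tournament never has to meet both difficulties in the same round.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:entropy}, for all $(n_O)$ and every distribution satisfying \eqref{eq:model},
\[
\E\|\hat f-f^*\|_{L^2(P_X)}^2\le C(L,C_0)\,\Lambda .
\]
If Assumption~\ref{as:kappa} also holds, the same is true when $S_{g,l}(J)$ is replaced by $t_g(J)^2\wedge\{J/(\kappa n(g,l))\}$ in the definitions of $\Phi$, $\Lambda$ and $\hat f$.
\end{theorem}

The classes need not be convex, and the estimator uses no knowledge of $P_X$. It searches over exponentially many candidates, so its role is to establish the rate. We make no claim about efficient computation.

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
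Under Assumption~\ref{as:ramp}, for all $(n_O)$ we have $\M\ge c(L,c_1)\,\Psi$. This remains true if $\epsilon$ is known to be standard Gaussian and independent of $X$.
\end{theorem}

In the proof, large perturbations of the components cancel to leave a small signal. A row that lacks a modality cannot reproduce the cancellation, and the ramp in that modality hides the signal from it. The response and the modalities play symmetric roles in this construction, which explains the maximum over $l\in[L]_0$ in \eqref{eq:Phi}.

\subsection{Minimax rates for H\"older classes}

We now take $t_g(J)=J^{-a_g}$. The rate suggested by the pairwise principle is
\[
\Psi_{\rm pair}=\max_{g\in[L],\,l\in[L]_0}r_{a_g}(n(g,l)).
\]

\begin{theorem}\label{thm:main}
In the H\"older model, the following hold for all $(n_O)$.
\begin{enumerate}
\item[(i)] If no $a_g$ equals $1/2$, then $\M\asymp\Psi$.
\item[(ii)] In all cases, $\Psi\lesssim\M\lesssim\Psi\log^3(e/\Psi)$.
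\item[(iii)] For fixed $\kappa\in(0,1/2]$ and all values of the $a_g$, we have $\M_\kappa\asymp\Psi_{\rm pair}$.
\end{enumerate}
\end{theorem}

Part (iii) is the nonparametric counterpart of the low-dimensional structured rate of Risebrow and Berrett (2026). The ratio $\Psi/\Psi_{\rm pair}$ is therefore the price of dropping the conditioning assumption. We do not determine the exact logarithmic factor in (ii). The formula for $\Psi$ simplifies in several cases.

\begin{corollary}\label{cor:explicit}
In the H\"older model we always have $\Psi\ge\Psi_{\rm pair}$. Equality holds if every $a_g\le1/2$, and also for the monotonic patterns of Example~\ref{ex:mono}. If every $a_g$ equals $a$, then for every pattern
\[
\Psi=r_a(h,h_c)\vee r_a(m,m_c).
\]
\end{corollary}

\subsection{Discussion}

Throughout this discussion, no $a_g$ equals $1/2$.

\subsubsection{Monotonic patterns}

In the simplest case of Example~\ref{ex:mono} the rate is
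\[
r_{a_2}(n_1)+r_{a_1}(n_1+n_2)+r_{a_1}(n_1+N).
\]
When $n_2$ and $N$ are both large, the complete cases pay only for the complexity of the modality that is sometimes missing. When $N=0$, the incomplete rows do not improve the rate. Risebrow and Berrett found this effect for linear models, where it reduces the dimension. Here it changes the exponent, and it needs no condition on the design.

\subsubsection{The value of complete cases}

In Example~\ref{ex:cycle} with a common $a>1/2$, the rate is $r_a(n,h_c)$ for every $N$. If $h_c\le\sqrt n$, this equals $n^{-1/2}$, however smooth the components are. If $h_c\ge\sqrt n$, it equals the complete-data rate at the effective sample size
\[
n^{\frac1{2a}}\,h_c^{1-\frac1{2a}},
\]
a weighted geometric mean of the two sample sizes. For instance, take $a=2$ and $h_c\asymp n^{3/4}$. The incomplete rows alone give $n^{-1/2}$, and the complete cases alone give $n^{-3/5}$. Together they give $n^{-13/20}$. The pairwise principle would predict $n^{-4/5}$.

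With unequal smoothness, the pair counts and the complete-case counts together still do not determine the rate. Let $(a_1,a_2,a_3)=(1,1,3)$, $N=n$ and $h_c\asymp n^{2/3}$. Add $n$ labelled rows with modalities $\{1,2\}$ and $n$ with modality $3$. Then \eqref{eq:Phi} gives $n^{-13/21}$, through the choice $A=\{1,2\}$ at intermediate resolutions. If instead each of the three modalities is labelled in $n$ rows of its own, the rate is $n^{-5/9}$. In both designs every $n(g,l)$ is of order $n$.

\subsubsection{The value of unlabelled data}

Under the pairwise principle, unlabelled rows cannot change the rate until they outnumber the smallest pair count. For an arbitrary design, far fewer can suffice. In Example~\ref{ex:cycle} with a common $a>1/2$ and $h_c=0$, add $n^2$ labelled rows for each single modality. For $N\le n$ the rate is then $r_a(n,N)$, which starts to improve at $N\asymp\sqrt n$.

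In Example~\ref{ex:unstr} with a common $a$, the rate is
\[
r_a(\rho n,\rho^Ln)+r_a(\rho^2n+N,\rho^Ln+N),
\]
with constants that do not depend on $\rho$. For $a<1/2$, only the effective sample sizes $\rho n$ and $\rho^2n+N$ of the linear theory appear. For $a>1/2$, the number of complete rows matters as well.

\section{Models with interactions}\label{sec:int}

Since $P_X$ is arbitrary, different modalities may share coordinates, and so Theorem~\ref{thm:upper} also covers interactions. Let $X\in[0,1]^p$ and suppose that
\begin{equation}\label{eq:anova}
f^*(X)=\sum_{G\subseteq[p]:\,|G|=k}f^*_G(X_G),
\end{equation}
where each $f_G^*$ lies in the unit H\"older ball of smoothness $\alpha$ on $[0,1]^k$. The noise is as in \eqref{eq:model}, and patterns are now subsets of $[p]_0$. Define
\[
h=\min_{G\subseteq[p]:\,|G|=k}n(G,0),\qquad m=\min_{B\subseteq[p]:\,|B|=2k}n(B),\qquad h_c=n([p]_0),\qquad m_c=n([p]).
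\]

\begin{theorem}\label{thm:anova}
Let $p\ge2k$ and $a=\alpha/k\ne1/2$. For all $(n_O)$, the minimax prediction risk in model \eqref{eq:anova} is of order $r_a(h,h_c)+r_a(m,m_c)$, with constants depending only on $p$, $k$ and $\alpha$.
\end{theorem}

In particular, uniformly consistent estimation is possible if and only if $h\to\infty$ and $m\to\infty$. Labelled rows need only record $k$ covariates at a time, provided that other rows, possibly unlabelled, record $2k$ at a time.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. \emph{Ann. Statist.} 39, 2766--2794.
\item Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv preprint.
\item Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 181--237.
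\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. \emph{Ann. Statist.} 17, 453--510.
\item Cesa-Bianchi, N., Gaillard, P., Gentile, C. and Gerchinovitz, S. (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. \emph{COLT}.
\item Cesa-Bianchi, N., Shalev-Shwartz, S. and Shamir, O. (2011). Efficient learning with partially observed attributes. \emph{J. Mach. Learn. Res.} 12, 2857--2878.
\item Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.
\item Hazan, E. and Koren, T. (2012). Linear regression with limited observation. \emph{ICML}.
\item Kou, Y., Wang, Y. and Meka, R. (2026). Learning with erasures. arXiv:2612.39885.
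\item Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 38--53.
\item Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.} 40, 1637--1664.
\item Ma, T., Wang, T. and Samworth, R. J. (2025). Deep learning with missing data. arXiv:2504.15388.
\item Ray Choudhury, J., Verchand, K. A., Samworth, R. J. and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.
\item Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.
\item Sell, T., Berrett, T. B. and Cannings, T. I. (2024). Nonparametric classification with missing data. \emph{Ann. Statist.} 52, 1178--1200.
\item Stone, C. J. (1985). Additive regression and other nonparametric models. \emph{Ann. Statist.} 13, 689--705.
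\item Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. \emph{Ann. Statist.} 22, 118--171.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wang, Y., Wang, J., Balakrishnan, S. and Singh, A. (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. \emph{J. Multivariate Anal.} 174, 104526.
\item Yu, G., Li, Q., Shen, D. and Liu, Y. (2020). Optimal sparse linear prediction for block-missing multi-modality data without imputation. \emph{J. Amer. Statist. Assoc.} 115, 1406--1419.
\end{list}}

\appendix
\section{Proofs for additive models}\label{app:add}

Section~\ref{app:prelim} collects three elementary lemmas. Section~\ref{app:upper} proves Theorem~\ref{thm:upper}, and Section~\ref{app:lower} proves Theorem~\ref{thm:lower}. Section~\ref{app:holder} deduces Theorem~\ref{thm:main} and Corollary~\ref{cor:explicit}.

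\subsection{Preliminary lemmas}\label{app:prelim}

\begin{lemma}\label{lem:cov}
Let $v$ be a function of $X$ with $|v|\le2L$. Let $u$ be either $-2Y$ or a function of $X$ with $|u|\le2$. Let $\bar Z$ be the average of $Z=(v-v')(u-u')/2$ over $M$ independent pairs of independent rows. For every $z>0$, with probability at least $1-2e^{-z}$,
\[
|\bar Z-\Cov(v,u)|\le C\{\sd(v)\sqrt{z/M}+z/M\}.
\]
\end{lemma}
\begin{proof}
We have $\E Z=\Cov(v,u)$. By \eqref{eq:model}, $\E[|u-u'|^q\mid X,X']\le C^qq!$ for integers $q\ge2$. Also $\E|v-v'|^q\le2(4L)^{q-2}\Var(v)$. Hence $\E|Z|^q\le q!\,\sigma^2b^{q-2}/2$ with $\sigma=C\sd(v)$ and $b=C$. Under this moment condition, Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10) gives $|\bar Z-\E Z|\le\sigma\sqrt{2z/M}+bz/M$ with probability at least $1-2e^{-z}$.
\end{proof}

Let $\varphi(u)=\cos^2(\pi u/2)\mathbf 1_{\{|u|\le1\}}$, which is a probability density.

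\begin{lemma}\label{lem:hell}
Let $q_+$ and $q_-$ be densities. For $|\mu|\le1$, put $q_\mu=\frac{1+\mu}2q_++\frac{1-\mu}2q_-$.
\begin{enumerate}
\item[(i)] $H^2(q_\mu,q_{-\mu})\le2\mu^2H^2(q_+,q_-)$.
\item[(ii)] If $W$ is a uniform sign and $Z$ has density $q_\pm$ given $W=\pm1$, then $\E\{\E[W\mid Z]^2\}\le H^2(q_+,q_-)$.
\item[(iii)] If $q$ is $\varphi$ or the standard Gaussian density, then $H^2(q,q(\cdot-b))\le\pi^2b^2/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Delta(p,q)=\int(p-q)^2/(p+q)$. Since $p+q\le(\sqrt p+\sqrt q)^2\le2(p+q)$, we have $H^2\le\Delta\le2H^2$. Part (i) follows from $\Delta(q_\mu,q_{-\mu})=\mu^2\Delta(q_+,q_-)$. Part (ii) follows from $\E\{\E[W\mid Z]^2\}=\Delta(q_+,q_-)/2$. In (iii), $\sqrt q$ is absolutely continuous, so Cauchy--Schwarz gives $H^2(q,q(\cdot-b))\le b^2\int\{(\sqrt q)'\}^2$. The integral equals $\pi^2/4$ or $1/4$ respectively.
\end{proof}

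\begin{lemma}\label{lem:holder}
In the H\"older model, Assumptions~\ref{as:entropy} and~\ref{as:ramp} hold with $t_g(J)=J^{-a_g}$.
\end{lemma}
\begin{proof}
Drop the index $g$. The unit H\"older ball is covered by $\exp(Ct^{-d/\alpha})$ uniform balls of radius $t$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). This gives Assumption~\ref{as:entropy}.

Let $q=\lceil J^{1/d}\rceil\le2J^{1/d}$. Cut $[0,1]^d$ into $q^d$ equal cubes, and let $z_1,\dots,z_{\lceil J\rceil}$ be the lower corners of distinct cubes. For a smooth function $\psi$ with compact support in $(0,1)^d$, put
\begin{equation}\label{eq:bump}
\psi_i(x)=c_1J^{-\alpha/d}\,\psi(q(x-z_i)).
\end{equation}
These functions have disjoint supports. So for $\theta\in[-1,1]^{\lceil J\rceil}$, the derivatives of $\sum_i\theta_i\psi_i$ of order $b\le\lceil\alpha\rceil$ are bounded by $Cc_1q^{b-\alpha}$. Write $\beta=\alpha-\lceil\alpha\rceil+1$. An increment over a distance $s$ of a derivative of order $\lceil\alpha\rceil-1$ is then at most $Cc_1q^{-\beta}(1\wedge qs)\le Cc_1s^\beta$. Hence $\sum_i\theta_i\psi_i$ lies in the unit ball once $c_1$ is small enough, depending only on $\psi$, $\alpha$ and $d$.

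Now fix a smooth $\zeta$ with compact support in $(0,1)^d$ that equals one on $[1/3,2/3]^d$. Fix also a smooth $1$-periodic $\chi$ with $\chi(u/4)=u$ for $|u|\le1$. Writing $\langle\cdot\rangle$ for the fractional part, take
\[
\psi(y)=\zeta(y)\chi(3y_1),\qquad x_i(u)=z_i+\frac1q\Big(\frac{1+\langle u/4\rangle}3,\frac12,\dots,\frac12\Big).
\]
These choices satisfy Assumption~\ref{as:ramp}.
\end{proof}

\subsection{Proof of the upper bound}\label{app:upper}

We first control a single match and then follow the path of $f^*$ through the tournament. If $\Lambda>2^{-L-4}$, the risk of $\hat f=0$ is at most $L^2\le C\Lambda$. We therefore assume that $\Lambda\le2^{-L-4}$. Every modality is then active at level $0$.

\begin{lemma}\label{lem:match}
Let $0\le j<D$ and $J=2^j$. Let $f,f'$ be the winners of two fixed leaves below a common node at level $j$. For $x\ge1$, with probability at least $1-2L(L+1)e^{-Jx}$,
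\begin{equation}\label{eq:match}
\big|\hat\Gamma_j(f,f')-\Err(f)+\Err(f')\big|\le\frac{w_j}2\{\Err(f)+\Err(f')\}+Cxw_j\Lambda .
\end{equation}
\end{lemma}
\begin{proof}
Put $\delta=f-f'$ and $t_g=t_g(J)$. By construction, $\|\delta_g\|_\infty\le2t_g$ if $g$ is active and $\delta_g=0$ otherwise. So the terms omitted in Step 3 vanish. At most $L(L+1)$ terms $\Cov(v,u_l)$ remain. Each is estimated from the rows that record a set $B$, which is $A\cup\{l\}$ if $v=\delta_A$ and $\{g,l\}$ if $v=\delta_g$. We claim that
\begin{equation}\label{eq:claim}
\frac J{n(B)}\le\phi_j,\qquad \sd(v)\sqrt{\frac J{n(B)}}\le\sd(\delta)\sqrt{\phi_j}+2L\phi_j .
\end{equation}

If $v=\delta_A$, then $\sd(v)\le\sd(\delta)+2L\max_{g\notin A}t_g$. Both inequalities follow from $T_{A,l}(J)\le\phi_j$.

If $v=\delta_g$ with $g\notin A$ active, then $S_{g,l}(J)\le\phi_j\le\Lambda<t_g^2$. Hence $t_g\sqrt{J/n(B)}\le\phi_j$. This gives the second inequality, and also $J/n(B)\le\phi_j^2/t_g^2\le\phi_j$. For the modified costs under Assumption~\ref{as:kappa}, the same reasoning gives $J/n(B)\le\kappa\phi_j$. Then \eqref{eq:claim} follows from $\sd(\delta_g)\le\sd(\delta)/\sqrt\kappa$.

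Since $\phi_j=w_j^3\Lambda$, the first inequality in \eqref{eq:claim} gives $w_jn(B)\ge1/\Lambda\ge2^{L+4}$. At most $2^L$ patterns contain $B$, so fold $j$ has at least $w_jn(B)/2-2^L$ rows that record $B$. These form at least $w_jn(B)/8$ pairs.

Apply Lemma~\ref{lem:cov} with $z=Jx$ to each term and take a union bound. By \eqref{eq:contrast}, \eqref{eq:claim} and $x/w_j\ge1$, the left-hand side of \eqref{eq:match} is at most
\[
C\Big\{\sd(\delta)\sqrt{\frac{x\phi_j}{w_j}}+\frac{x\phi_j}{w_j}\Big\}\le\frac{w_j}4\Var(\delta)+\frac{Cx\phi_j}{w_j^2}
\]
with the stated probability. Finally, $\Var(\delta)\le2\Err(f)+2\Err(f')$ and $\phi_j/w_j^2=w_j\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a tuple $(f_1^*,\dots,f_L^*)$ that represents $f^*$. Let $f^{(j)}$ be the winner of the level-$j$ node that contains this tuple. Final cells have diameter at most $2\sqrt\Lambda$, so $\Err(f^{(D)})\le4L^2\Lambda$.

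Fix $j<D$, put $J=2^j$, and condition on folds $j+1,\dots,D-1$. The candidate set $\mathcal C$ of this node is then fixed, and fold $j$ is independent of the conditioning. The set $\mathcal C$ contains $f^{(j+1)}$ and has at most $e^{2LC_0J}$ elements. For $y\ge0$, apply Lemma~\ref{lem:match} with $x=4LC_0+y$. With probability at least $1-2L(L+1)e^{-y}$, inequality \eqref{eq:match} holds for all pairs in $\mathcal C$.

Work on this event. Put $\eta=w_j/2\le1/2$ and $b=Cxw_j\Lambda$, and let $f^\circ$ minimise $\Err$ over $\mathcal C$. By the definition of the winner,
\begin{align*}
(1-\eta)\Err(f^{(j)})-(1+\eta)\Err(f^\circ)-b
&\le\hat\Gamma_j(f^{(j)},f^\circ)\le\max_{f'\in\mathcal C}\hat\Gamma_j(f^\circ,f')\\
&\le\max_{f'\in\mathcal C}\{(1+\eta)\Err(f^\circ)-(1-\eta)\Err(f')\}+b=2\eta\Err(f^\circ)+b .
\end{align*}
Rearranging gives $\Err(f^{(j)})\le(1+8\eta)\Err(f^\circ)+4b$. We now use $\Err(f^\circ)\le\Err(f^{(j+1)})$, integrate the tail bound over $y$ and remove the conditioning. This yields
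\[
\E\,\Err(f^{(j)})\le(1+4w_j)\,\E\,\Err(f^{(j+1)})+Cw_j\Lambda .
\]
As $\sum_jw_j=1$ and $\tilde f=f^{(0)}$, iteration gives $\E\,\Err(\tilde f)\le e^4(4L^2+C)\Lambda$.

It remains to treat the intercept. For each $l\in[L]_0$, at least one term is estimated at level $0$, and its set $B$ contains $l$. So $1/n(\{l\})\le\phi_0\le\Lambda$ by \eqref{eq:claim}. Given $\tilde f$, the estimate $\hat c$ is therefore unbiased for $c^*=\int(f^*-\tilde f)\,dP_X$ and has variance at most $C\Lambda$. The theorem follows from $\|\hat f-f^*\|^2_{L^2(P_X)}=\Err(\tilde f)+(\hat c-c^*)^2$.
\end{proof}

\subsection{Proofs of lower bounds}\label{app:lower}

All of our lower bounds come from the following construction.

\begin{proposition}\label{prop:lower}
Let Assumption~\ref{as:ramp} hold. Fix $J\ge1$, $g\in[L]$ and $l\in[L]_0\setminus\{g\}$, and put $K=[L]\setminus\{g,l\}$. Let $0<\tau\le t_g(J)$, and let $0\le s_b\le t_b(J)\wedge t_g(J)$ for $b\in K$. Suppose that
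\begin{equation}\label{eq:hard}
n_O\,\tau^4\le J\Big(\tau^2\vee\max_{b\in K\setminus O}s_b^2\Big)\qquad\text{for every }O\supseteq\{g,l\}.
\end{equation}
Then $\M\ge c\tau^2$, even for independent standard Gaussian noise. If every $s_b$ is zero, then also $\M_{1/2}\ge c\tau^2$.
\end{proposition}

\begin{proof}
Write $t_b=t_b(J)$ and $M=\lceil J\rceil$. Let $\gamma\le c_1/(8L)$ be a small positive constant, chosen below. Until it is chosen, constants $C$ do not depend on $\gamma$.

\medskip\noindent\emph{The hypotheses.} Take the following independent variables: $I$ uniform on $[M]$, a uniform sign $W$, variables $U_b$ with density $\varphi$ for $b\in[L]\setminus\{g\}$, and $\epsilon\sim N(0,1)$. Define
\[
U_g=\frac1{Lt_g}\Big(\tau W-\sum_{b\in K}s_bU_b\Big)\in[-1,1].
\]
Set $X_g=x_{g,I}(U_g)$. For $b\in K$, set $X_b=x_{b,I}(U_b)$ if $s_b>0$, and let $X_b$ be constant otherwise. For $\theta\in\{-1,1\}^M$, put
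\[
f_{g,\theta}=\frac{\gamma L}{c_1}\sum_i\theta_i\psi_{g,i},\qquad f_{b,\theta}=\frac{\gamma s_b}{c_1t_b}\sum_i\theta_i\psi_{b,i}\quad(b\in K).
\]
These functions lie in their classes, and
\begin{equation}\label{eq:cancel}
f_{g,\theta}(X_g)+\sum_{b\in K}f_{b,\theta}(X_b)=\gamma\tau\theta_IW .
\end{equation}
If $l=0$, let $f_\theta$ be the sum of these components, and set $Y=\gamma\tau\theta_IW+\epsilon$.

If $l\ge1$, use Assumption~\ref{as:ramp} with $J=1$ to find $f_l\in\F_l$ and a map $x_l$ with $f_l(x_l(u))=c_1u$. Set
\[
X_l=x_l(V),\qquad V=\frac{U_l}2-\frac{\gamma\tau}{c_1}\theta_IW\in[-1,1],
\]
and include $f_l$ in the sum $f_\theta$. By \eqref{eq:cancel}, the response is then $Y=f_\theta(X)+\epsilon=c_1U_l/2+\epsilon$. In both cases \eqref{eq:model} holds, with $\epsilon$ independent of $X$.

Put $Z=Y$ if $l=0$, and $Z=(V,Y)$ otherwise. Given $I$, $W$ and $(U_b)_{b\in K}$, the law of $Z$ is one of two fixed laws $Q_\pm$, according to whether $\theta_IW=\pm1$. If $l=0$, these are $N(\pm\gamma\tau,1)$. If $l\ge1$, then under $Q_\pm$
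\[
(V,\,Y-c_1V)=(U_l/2\mp\gamma\tau/c_1,\ \epsilon\pm\gamma\tau).
\]
Lemma~\ref{lem:hell}(iii) and the subadditivity of $H^2$ over products give, in both cases,
\begin{equation}\label{eq:Q}
H^2(Q_+,Q_-)\le C\gamma^2\tau^2 .
\end{equation}

\medskip\noindent\emph{Rows that lack $l$ or $g$.} Among $X_0,\dots,X_L$, only $X_l$ is defined in terms of $\theta$. So the law of a row that lacks $l$ does not depend on $\theta$. A row that lacks $g$ is a fixed function of $I$, $(U_b)_{b\ne g}$, $\epsilon$ and $\theta_IW$. For every $\theta$, the last of these is a uniform sign independent of the others. So the law of such a row does not depend on $\theta$ either.

\medskip\noindent\emph{Rows that record both.} Let $O\supseteq\{g,l\}$. A row with this pattern is a function of $Z$ and of $R=(I,U_g,(U_b)_{b\in K\cap O})$. The law of $R$ does not depend on $\theta$. Let $\mu=\E[W\mid R]$, which is independent of $I$. Given $R$, the law of $Z$ is
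\[
\tfrac12(1+\theta_I\mu)Q_++\tfrac12(1-\theta_I\mu)Q_- .
\]
Let $\theta$ and $\theta'$ differ only in coordinate $i$. These conditional laws then agree unless $I=i$. By Lemma~\ref{lem:hell}(i) and \eqref{eq:Q}, the squared Hellinger distance between the two laws of the row is at most $C\gamma^2\tau^2\E[\mu^2]/M$.

Suppose that $b\in K\setminus O$ has $s_b>0$. Then $R$ is a function of $U_b-\tau W/s_b$ and of variables independent of $(W,U_b)$. By Jensen's inequality and Lemma~\ref{lem:hell}(ii) and (iii),
\[
\E[\mu^2]\le\E\big\{\E[W\mid U_b-\tau W/s_b]^2\big\}\le\pi^2\tau^2/s_b^2 .
\]
We also have $\E[\mu^2]\le1$. Let $\mathbb P_\theta$ be the law of the whole dataset. Summing over the rows and using \eqref{eq:hard},
\[
H^2(\mathbb P_\theta,\mathbb P_{\theta'})\le\sum_{O\supseteq\{g,l\}}\frac{C\gamma^2n_O\tau^4}{J(\tau^2\vee\max_{b\in K\setminus O}s_b^2)}\le C\gamma^2 .
\]
Choose $\gamma=\gamma(L,c_1)$ so that this bound and the bound in \eqref{eq:Q} are at most $1/4$. Neighbouring hypotheses are then within total variation distance $1/2$.

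\medskip\noindent\emph{The loss.} If $l=0$, the design does not depend on $\theta$. In that case call it $\bar P$, and read $f_l$ as zero below. If $l\ge1$, let $\bar P$ be the law of $X$ obtained by drawing $V$ uniformly from $[-1/8,1/8]$, independently of the other variables. Under any $\theta$, the conditional density of $V$ is at least one on this interval, because $\gamma\tau/c_1\le1/8$. In both cases, therefore, $P_X\ge\bar P/4$ under every $\theta$.

Under $\bar P$ we have $f_\theta-f_l=\sum_i\theta_i\,\gamma\tau W\mathbf 1_{\{I=i\}}$. The terms $\gamma\tau W\mathbf 1_{\{I=i\}}$ are orthogonal functions of $X$, each with squared norm $\gamma^2\tau^2/M$. Given an estimator $\hat f$ with finite risk, let $\hat\theta$ be the coefficient vector of the projection of $\hat f-f_l$ onto their span. Then
\[
\|\hat f-f_\theta\|^2_{L^2(P_X)}\ge\frac{\gamma^2\tau^2}{4M}\sum_{i=1}^M(\hat\theta_i-\theta_i)^2 .
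\]
Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that if neighbours are within total variation distance $\omega$, then any estimator of $\theta$ makes at least $M(1-\omega)/2$ sign errors in expectation under some $\theta$. Each sign error contributes at least one to the sum above. The maximal risk is thus at least $\gamma^2\tau^2/16$.

\medskip\noindent\emph{The conditioning.} Suppose that every $s_b$ is zero. If $l=0$, only $X_g$ is non-constant, and Assumption~\ref{as:kappa} holds trivially. If $l\ge1$, only $X_g$ and $X_l$ are non-constant. Put $\sigma=\theta_IW$. For a centred function $u$ of $X_l$ we have $\E[u\mid I,W]=\sigma\E[u\sigma]$. Lemma~\ref{lem:hell}(ii) gives
\[
|\E[u\sigma]|\le\sd(u)H(Q_+,Q_-)\le\sd(u)/2 .
\]
Since $X_g$ is a function of $(I,W)$, functions of $X_g$ and of $X_l$ have correlation at most $1/2$ in absolute value. So Assumption~\ref{as:kappa} holds with $\kappa=1/2$.
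\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $J\ge1$ and suppress it from the notation. Let $l$ attain the maximum in \eqref{eq:Phi}, and put $\tau^2=\Phi(J)$. The set $E=\{b\in[L]:S_{b,l}\ge\tau^2\}$ is non-empty, since the cost of $A=\emptyset$ is at least $\tau^2$. Choose $g\in E$ with the smallest $t_g$, and put $s_b=t_b\wedge t_g$ for $b\in[L]$. As $g\in E$, we have $\tau\le t_g$.

Let $O\supseteq\{g,l\}$. Put $A=O\cap[L]$ and $\bar t=\max_{b\in[L]\setminus A}t_b$. We claim that
\begin{equation}\label{eq:verify}
n_O\tau^4\le J\{\tau^2\vee(\bar t\wedge t_g)^2\}.
\end{equation}
If $\bar t\ge t_g$, this follows from $S_{g,l}\ge\tau^2$ and $n_O\le n(g,l)$. If $\bar t<t_g$, then $E\subseteq A$ by the choice of $g$, so $S_{b,l}<\tau^2$ for all $b\notin A$. The cost of $A$ is at least $\tau^2$, so $T_{A,l}\ge\tau^2$. Since $n_O\le n(A,l)$, this gives \eqref{eq:verify}.

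If $g\ne l$, then \eqref{eq:verify} is condition \eqref{eq:hard}. If $g=l$, then \eqref{eq:verify} holds for every $O\ni g$, and hence \eqref{eq:hard} holds for the pair $(g,0)$. In either case Proposition~\ref{prop:lower} gives $\M\ge c\,\Phi(J)$. Now take the supremum over $J$.
\end{proof}

\subsection{Proofs for H\"older classes}\label{app:holder}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:holder} and Theorems~\ref{thm:upper} and~\ref{thm:lower} give $\Psi\lesssim\M\lesssim\Lambda$. At each $J$, the value $\Phi(J)$ equals one of a list of at most $C(L)$ monomials $\omega J^b$. The coefficients $\omega$ depend on the counts, and the exponents $b$ belong to $\{1\}\cup\{-2a_g,\ 1/2-a_g:g\in[L]\}$.

(i) Here every exponent is non-zero. Fix one monomial. Its values at $J=2^j$ form a geometric sequence, and those that equal $\phi_j$ are at most $\Psi$. They therefore contribute at most $\Psi^{1/3}/(1-2^{-|b|/3})$ to $\sum_j\phi_j^{1/3}$. Summing over the list gives $\Lambda\lesssim\Psi$.

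(ii) We have $\phi_j\le\Psi\wedge2^{-2j\min_ga_g}$. Hence $\sum_j\phi_j^{1/3}\lesssim\Psi^{1/3}\log(e/\Psi)$.

(iii) For the upper bound, use the second statement of Theorem~\ref{thm:upper}. Taking $A=\emptyset$ gives
\[
\phi_j\le\kappa^{-1}\max_{g,l}\{2^{-2a_gj}\wedge2^j/n(g,l)\}.
\]
Summing two geometric series for each $(g,l)$ yields $\Lambda\lesssim\Psi_{\rm pair}$.

For the lower bound, note that $n(g,g)\ge n(g,0)$. So the maximum defining $\Psi_{\rm pair}$ is attained at a pair with $l\ne g$. For this pair, take $J=(n(g,l)\vee1)^{1/(2a_g+1)}$, $\tau=J^{-a_g}$ and every $s_b=0$. Then $\tau^2=\Psi_{\rm pair}$, and $n_O\tau^2\le J$ whenever $O\supseteq\{g,l\}$. Proposition~\ref{prop:lower} gives $\M_\kappa\ge\M_{1/2}\gtrsim\Psi_{\rm pair}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
We first show that, for integers $0\le\nu\le n$,
\begin{equation}\label{eq:r}
r_a(n,\nu)=\sup_{J\ge1}\min\{J/\nu,\ J^{-2a},\ J^{1/2-a}n^{-1/2}\}.
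\end{equation}
This is clear if $n=0$, so let $n\ge1$. Suppose that $a\le1/2$. The second term is decreasing and the third is non-decreasing. Both equal $r_a(n)$ at $J=n^{1/(2a+1)}$, where the first term is at least $r_a(n)$.

Suppose next that $a>1/2$, so that the third term is decreasing. If $\nu\le\sqrt n$, the supremum is $n^{-1/2}$, attained at $J=1$. Otherwise the first and third terms cross at $J=(\nu^2/n)^{1/(2a+1)}\ge1$, with common value $r_a(n,\nu)$. The second term is no smaller there, because $J^{2a+1}\le\nu$. This proves \eqref{eq:r}.

Fix $(g,l)$ and take $J=(n(g,l)\vee1)^{1/(2a_g+1)}$. Then $S_{g,l}(J)=r_{a_g}(n(g,l))$, and $T_{A,l}(J)\ge J/n(g,l)\ge r_{a_g}(n(g,l))$ whenever $g\in A$. Hence $\Psi\ge\Psi_{\rm pair}$. If every $a_g\le1/2$, the reverse inequality follows by taking $A=\emptyset$ and applying \eqref{eq:r} with $\nu=0$.

For a monotonic pattern, $n(A,l)=\min_{g\in A}n(g,l)$ for every non-empty $A$. Given $J$, take $A=\{g:J^{-2a_g}>\Psi_{\rm pair}\}$. For $g\in A$ we have $J<n(g,l)^{1/(2a_g+1)}$, and so $J/n(g,l)\le\Psi_{\rm pair}$. For $g\notin A$ we have $t_g(J)^2\le\Psi_{\rm pair}$. The cost of $A$ is therefore at most $\Psi_{\rm pair}$.

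Finally, let every $a_g$ equal $a$. If $A$ is neither $\emptyset$ nor $[L]$, then $T_{A,l}\ge S_{g,l}$ for each $g\in A$, so $A$ costs at least as much as $\emptyset$. The minimum in \eqref{eq:Phi} is thus the minimum in \eqref{eq:r} with $n=\min_gn(g,l)$ and $\nu=n([L],l)$. The case $l=0$ gives $r_a(h,h_c)$, and the maximum over $l\ge1$ gives $r_a(m,m_c)$.
\end{proof}

\section{Proof for models with interactions}\label{app:int}

\begin{proof}[Proof of Theorem~\ref{thm:anova}]
For the upper bound, regard each $X_G$ with $|G|=k$ as a modality, recorded in a row when all of its coordinates are. This is a H\"older model with $L=\binom pk$ and a common exponent $a$. Since $p\ge2k$, its counts \eqref{eq:counts} equal those defined in Section~\ref{sec:int}. Theorem~\ref{thm:main}(i) and Corollary~\ref{cor:explicit} give the bound.

For the lower bound we repeat the construction of Proposition~\ref{prop:lower} with a different encoding of the latent variables. We treat the two terms separately.
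\begin{itemize}
\item For the first term, let $G$ attain the minimum defining $h$. Put $l=0$ and $(n,\nu)=(h,h_c)$.
\item For the second, split a set attaining the minimum defining $m$ into two sets $G,G'$ of size $k$. Let the block $G'$ play the role of $l$, and put $(n,\nu)=(m,m_c)$.
\end{itemize}
In both cases the block $G$ plays the role of $g$, and each remaining coordinate is a separate member of $K$. We let $L$ denote the number of blocks. A row records a block if it records all of its coordinates. Fix $J\ge1$, and take
\[
t_g=t_b=s_b=J^{-a}\quad(b\in K),\qquad \tau^2=\min\{J/\nu,\ J^{-2a},\ J^{1/2-a}n^{-1/2}\}.
\]
Exactly $n$ rows record both $g$ and $l$, and $\nu$ of them also record all of $K$. Hence \eqref{eq:hard} holds.

Draw the latent variables as in Proposition~\ref{prop:lower}. Use the notation of Lemma~\ref{lem:holder} with $d=k$, and take $c_1$ small enough for both profiles below. To \emph{share} a number $u\in[-1,1]$, draw $\xi_1,\dots,\xi_{k-1}$ independently and uniformly from $[0,1)$, and choose $\xi_k\in[0,1)$ so that $\sum_i\xi_i=u/4$ modulo one. This is additive secret sharing: any $k-1$ of the shares are uniform and independent of $u$. Put $y(u)=((1+\xi_i)/3)_{i\le k}$. The profile $\psi(y)=\zeta(y)\chi(3\sum_iy_i)$ then satisfies $\psi(y(u))=u$. The encoding is as follows.
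\begin{itemize}
\item Set $X_G=z_I+y(U_g)/q$, and let $\psi_{g,i}$ be the functions \eqref{eq:bump} for this profile.
\item If $G'$ is present, set $X_{G'}=y(V)$ using fresh shares, and take $f_l=c_1\psi$.
\item For $b\in K$, set $X_b=z_{I,1}+(1+\langle U_b/4\rangle)/(3q)$, where $z_{I,1}$ is the first coordinate of $z_I$. Let $\psi_{b,i}$ be the functions \eqref{eq:bump} for the profile $\zeta(y)\chi(3y_1)$. They are evaluated at the vector obtained from $X_G$ by replacing its first coordinate with $X_b$.
\end{itemize}
The resulting components depend on distinct sets of $k$ coordinates and lie in the unit H\"older ball, so $f_\theta$ has the form \eqref{eq:anova}. They take the same values as in Proposition~\ref{prop:lower}, so \eqref{eq:cancel} holds.

A proper subset of the coordinates of $X_G$ is a function of $I$ and of independent uniform variables. A proper subset of the coordinates of $X_{G'}$ is independent of all the latent variables. Hence, as before, the law of a row that fails to record $g$ or $l$ does not depend on $\theta$. A row that records both is obtained from $(R,Z)$ by a randomisation that does not involve $\theta$, so the Hellinger bound is unchanged. The inequality $P_X\ge\bar P/4$ is preserved by the same randomisation.

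The proof of Proposition~\ref{prop:lower} therefore gives the lower bound $c\tau^2$. By \eqref{eq:r}, the supremum of $\tau^2$ over $J$ is $r_a(n,\nu)$. Combining the two cases completes the proof.
\end{proof}

\end{document}
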